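# The Limits of Submodular-Supermodular Decomposition for Non-Modular Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Blaschko construct a convex surrogate for a loss on $p$ binary predictions by splitting the loss into a submodular and a supermodular component. The surrogate is an extension of the loss exactly when the submodular component is non-negative, and they ask which losses admit such a decomposition. We determine how badly this property can fail and how hard it is to decide.

First, we construct an increasing $\{0,1\}$-valued loss for which every decomposition yields a surrogate that exceeds the loss by $\Omega(p^2)$ at a vertex. The previous lower bound was linear in $p$, and a closed-form decomposition matches the new one. Second, we prove that deciding whether a non-negative submodular component exists is EXP-complete, already for increasing losses written out as cubic polynomials. For these losses, evaluating the canonical surrogate takes time $2^{\Theta(p)}$, with no complexity assumption. For quadratic losses, the decomposition and the decision take polynomial time.

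## 1 Introduction

When many labels are predicted together, the cost of a set of errors is often not the sum of the costs of its members. Training with such a loss calls for a convex surrogate. Slack rescaling [11] is a common choice for supermodular losses, and the Lovász hinge [14] was designed for submodular ones. Yu and Blaschko [15] treat a general loss by writing it as a submodular plus a supermodular function and adding the two surrogates. They select a canonical decomposition by a linear program of exponential size, and their complexity analysis assumes oracle access to its solution. In their face-track experiments, the method helps when the submodular component is non-negative. They leave open the characterization of the losses for which this can be arranged.

Decompositions always exist, since one can add a large multiple of a strictly supermodular function [8, 9]. They form a polyhedron [5], and some increasing functions have no decomposition into increasing components [2]. Bérczi et al. [3] asked whether every set function of bounded variation is a difference of bounded submodular functions. Wang, Wang and Yue [12] recently answered no. On finite sets they find the smallest possible components of a symmetric function, and they obtain a lower bound for other functions by symmetrization. For an increasing loss with values in $[0,1]$, that bound is at most $p/4$, whereas the generic construction has size of order $p^2$. On the computational side, submodularity of a cubic polynomial can be tested in polynomial time [4], and NP-hardness results are known for difference-of-convex decompositions of real polynomials [1]. Seshadhri and Vondrák [10] showed that obstructions to extending a partial function to a submodular one can be exponentially large. We know of no published completeness result for the question in [15].

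In this paper, we settle the order of the worst-case error of the method and the complexity of the open question. In Section 2, we define the extension gap of a loss and bound it by $p^2/4$ for increasing losses in $[0,1]$. In Section 3, we introduce a tie-breaking loss (Section 3.1), choose its thresholds (Section 3.2), and prove that its gap is $\Omega(p^2)$ (Section 3.3). In Section 4, we encode exponential-time computations in cubic losses (Sections 4.1 and 4.2). We conclude that solving the exponential linear program is optimal up to a polynomial (Section 4.3).

## 2 Decompositions of non-modular loss functions

Let $V$ index $p$ predictions with labels $y_i\in\{-1,+1\}$ and scores $h_i$. A loss is a non-negative function $l(A)$ of the set $A\subseteq V$ of errors, with $l(\emptyset)=0$. A surrogate is a convex function of the slacks $s_i=1-y_ih_i$. It is an *extension* if it equals $l(A)$ at every vertex $s=1_A$.

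The slack-rescaling and Lovász hinge operators are
$$\mathbf S g(s)=\max_{A\subseteq V}g(A)\Big(1-2\sum_{i\in A}(1-s_i)\Big),\qquad \mathbf Lf(s)=\big(\hat f(s)\big)_+ .$$
Here $\hat f(s)=\sum_k s_{\pi_k}\big(f(\{\pi_1,\dots,\pi_k\})-f(\{\pi_1,\dots,\pi_{k-1}\})\big)$ is the Lovász extension, and $\pi$ sorts $s$ in decreasing order.

### 2.1 Mathematical preliminaries

We identify sets with vectors $x\in\{0,1\}^V$. The marginal of $i$ is $\partial_i g(x)=g(x^{i\leftarrow1})-g(x^{i\leftarrow0})$, and $\partial_{ij}=\partial_i\partial_j$ for $i\ne j$. A function is supermodular if all $\partial_{ij}g\ge0$, and submodular if all $\partial_{ij}g\le0$. We write $q(x)=\binom{|x|}{2}$, so that $\partial_{ij}q=1$.

**Definition 1.** Let $l(\emptyset)=0$. A function $g$ is *admissible* for $l$ if $g(\emptyset)=0$, $g$ is non-negative on singletons, and
$$\partial_{ij}g\ \ge\ (\partial_{ij}l)_+\quad\text{everywhere.}\tag{1}$$
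An admissible $g$ is *canonical* if it minimizes $\sum_A g(A)$ among admissible functions. It is *tight* if $g\le l$.

Admissibility says that $g$ is increasing and supermodular and that $f=l-g$ is submodular. The canonical choice is that of [15, Definition 6]. Our statements about it hold for every minimizer.

**Definition 2 (Extension gap).** For admissible $g$, let $\mathbf B_gl=\mathbf L(l-g)+\mathbf Sg$. The *extension gap* of $l$ is
$$\delta(l)=\min_{g\text{ admissible}}\ \max_{A\subseteq V}\ \big(\mathbf B_gl(1_A)-l(A)\big).$$

**Proposition 1.** *We have $\mathbf B_gl(1_A)=\max\{l(A),g(A)\}$. Hence $\delta(l)=0$ if and only if a tight function exists. If all $s_i\le\frac12$, then $\mathbf B_gl(s)=\mathbf L(l-g)(s)$.*

*Proof.* At $1_A$, the factor multiplying $g(A')$ in $\mathbf Sg$ is $1$ for $A'\subseteq A$ and negative otherwise. Thus $\mathbf Sg(1_A)=g(A)$, while the Lovász hinge equals $(l(A)-g(A))_+$. If all $s_i\le\frac12$, every non-empty set has a non-positive factor, so $\mathbf Sg(s)=0$. ∎

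The next bound is an instance of the generic construction of [8, 9].

**Proposition 2.** *If $l$ is an increasing loss with values in $[0,1]$, then $g=\frac12(q+l)$ is admissible, and $\delta(l)\le p^2/4$.*

*Proof.* Each $\partial_{ij}l$ is a difference of two marginals in $[0,1]$, so $\frac12(1+\partial_{ij}l)\ge(\partial_{ij}l)_+$. Moreover $g-l\le q/2$. ∎

**Proposition 3.** *If $l=\sum_il_ix_i+\sum_{i<j}l_{ij}x_ix_j$, then the canonical function is $g^*=\sum_{i<j}(l_{ij})_+x_ix_j$, and $\delta(l)$ is computable in polynomial time.*

*Proof.* The function $g^*$ is admissible. For any admissible $g$, the difference $g-g^*$ is supermodular, zero at $\emptyset$ and non-negative on singletons. Hence $g\ge g^*$. It follows that $\delta(l)=-\min_A(l-g^*)(A)$, which is a submodular minimization. ∎

## 3 A quadratic gap for increasing losses

A threshold loss $[\,|A|>t\,]$ forces the supermodular component to bend at one cardinality, at a cost of order $p$. Our loss makes the threshold depend on other coordinates in a way that a bounded supermodular function can barely detect. The component must then pay for order $p$ thresholds at once.

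### 3.1 A tie-breaking loss

Let $p\ge2^{16}$ and $K_j=2^{11+j}$. Let $r$ be the largest index with $10K_r\le p$, so that $K_r>p/20$. Choose disjoint blocks $V_1,\dots,V_r\subseteq V$ with $|V_j|=5K_j$. Put $T_j=\{2K_j+1,\dots,3K_j\}$.

**Definition 3 (Tie-breaking loss).** Fix maps $\tau_j:2^{V_j}\to T_{j+1}$. The thresholds of a set $A$ are
$$t_1=3K_1,\qquad t_{j+1}=\tau_j(A\cap V_j).$$
Consider the first $j\le r$ with $|A\cap V_j|\ne t_j$. Set $l(A)=1$ if such a $j$ exists and $|A\cap V_j|>t_j$. Otherwise set $l(A)=0$.

Using a tied block as an address for the remaining input is the idea of Wegener's monotone addressing function [13]. Here it is iterated, and the address selects a threshold.

**Proposition 4.** *The tie-breaking loss is increasing, with $l(\emptyset)=0$ and $l(V)=1$.*

*Proof.* Let $A\subseteq A'$, and suppose $l(A)=1$ is decided in block $j$. If the sets agree on all earlier blocks, then $A'$ also exceeds $t_j$. Otherwise, consider the first block on which they differ. They have the same threshold there and $A$ ties it, so $A'$ exceeds it. The values at $\emptyset$ and $V$ are decided in the first block. ∎

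### 3.2 Choice of the thresholds

Consider a block of size $5K$. The *profile* $\Gamma(t)$ of a set function $\phi$ on this block is the mean of $\phi$ over the sets of size $t$. Write
$$C_w\Gamma(t)=\Gamma(t+w)-2\Gamma(t)+\Gamma(t-w)=\sum_u\big(w-|u-t|\big)_+\,C_1\Gamma(u).\tag{2}$$

If $\phi$ is supermodular, then $C_1\Gamma\ge0$, because it is an average of values of $\partial_{ij}\phi$. If in addition $0\le\phi\le1$, then
$$\sum_{K<u<4K}C_1\Gamma(u)\le\frac{\Gamma(5K)-\Gamma(4K)}K+\frac{\Gamma(0)-\Gamma(K)}K\le\frac2K.\tag{3}$$
Indeed, the sum telescopes to a difference of two slopes, and convexity bounds each by the adjacent secant.

For $c\in T_{j+1}$, define the weight $\omega_c(Y)=K_{j+1}\,[\tau_j(Y)=c]$.

**Lemma 1.** *There is a map $\tau_j$ with the following property. Let $\phi:2^{V_j}\to[0,1]$ be supermodular with profile $\Gamma$, let $t\in T_j$ and $c\in T_{j+1}$, and let $Y$ be a uniform $t$-subset of $V_j$. Then*
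$$\big|\mathbb E[\omega_c(Y)\phi(Y)]-\Gamma(t)\big|\le C_{16}\Gamma(t)+3/K_j^2.$$
*After identifying $T_{j+1}$ with a vector space over $\mathbb F_2$, the map can be taken to be affine.*

*Proof.* Write $K=K_j$. Given $Y$, choose uniformly two disjoint $8$-sets $D,D'\subseteq Y$ and an $8$-set $E\subseteq V_j\setminus Y$. Put
$$Z_1=Y\setminus D,\quad Z_2=Y\setminus D',\quad Z_3=Y\setminus(D\cup D'),\quad Z_4=Y\cup E,\quad Z_5=Z_4\setminus D.$$
Supermodularity, applied to the pairs $(Z_1,Z_2)$ and $(Y,Z_5)$, gives
$$\phi(Z_1)+\phi(Z_2)-\phi(Z_3)\ \le\ \phi(Y)\ \le\ \phi(Z_4)+\phi(Z_1)-\phi(Z_5).\tag{4}$$
Each $Z_k$ is uniform among the sets of its size. Both $t$ and $5K-t$ are at least $2K$. Hence, given $Z_k$, the set $Y$ is uniform on a family of at least $\binom{2K}8$ sets. Since $K\ge2^{12}$, this number is at least $K^8/160$.

Choose $\tau_j$ to be a uniformly random affine map. Its values are uniform and pairwise independent, so each weight has mean $1$ and variance at most $2K$. Therefore
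$$\mathbb E_{\tau_j}\,\mathbb E\Big[\big(\mathbb E[\omega_c(Y)\mid Z_k]-1\big)^2\Big]\le320/K^7.$$
Summing over the $10K^2$ triples $(t,c,k)$ gives at most $3200/K^5\le K^{-4}$. Fix a map for which this sum is at most $K^{-4}$. By Cauchy–Schwarz, simultaneously for all $\phi$ with values in $[0,1]$,
$$\big|\mathbb E[\omega_c(Y)\phi(Z_k)]-\mathbb E[\phi(Z_k)]\big|\le K^{-2}.$$

Now multiply (4) by $\omega_c(Y)\ge0$ and take expectations:
$$-C_8\Gamma(t-8)-\frac3{K^2}\ \le\ \mathbb E[\omega_c(Y)\phi(Y)]-\Gamma(t)\ \le\ C_8\Gamma(t)+\frac3{K^2}.$$
Comparing the weights in (2) shows that $C_8\Gamma(t-8)$ and $C_8\Gamma(t)$ are both at most $C_{16}\Gamma(t)$. ∎

We fix these maps for the rest of the section.

### 3.3 Properties of the decompositions

Generate a random sequence of ties. Start from $t_1$, draw a uniform $t_j$-subset $Y_j\subseteq V_j$, and put $t_{j+1}=\tau_j(Y_j)$. For a function $g$ on subsets of $V_1\cup\dots\cup V_j$, let $\Gamma_j^g$ be the random profile of
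$$Z\mapsto g(Y_1\cup\dots\cup Y_{j-1}\cup Z),\qquad Z\subseteq V_j.$$

At a known threshold, (3) permits curvature of order $1/K_j$. At the threshold $t_j$, only order $1/K_j^2$ is possible.

**Lemma 2.** *For every $j\le r$ and every supermodular $g$ on $V_1\cup\dots\cup V_j$ with values in $[0,1]$,*
$$\mathbb E\big[C_{16}\Gamma_j^g(t_j)\big]\le2^{17}/K_j^2.$$

*Proof.* For $j=1$, equations (2) and (3) give the bound $32/K_1=2^{17}/K_1^2$.

Assume the claim for $j$, and put $\sigma=(2^{17}+3)/K_j^2$. Apply Lemma 1 conditionally on $Y_1,\dots,Y_{j-1}$ and then average. For every supermodular $g'$ on the first $j$ blocks with values in $[0,1]$, and every $c\in T_{j+1}$, we obtain
$$\big|\mathbb E[(\omega_c(Y_j)-1)\,g'(Y_1\cup\dots\cup Y_j)]\big|\le\sigma.\tag{5}$$

Now let $g$ be defined on the first $j+1$ blocks, and write $K=K_{j+1}$. Set
$$G(t)=\mathbb E[\Gamma_{j+1}^g(t)],\qquad G_c(t)=\mathbb E[\omega_c(Y_j)\,\Gamma_{j+1}^g(t)].$$
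These sequences are convex, and $G$ satisfies (3). Applying (5) to $g'=g(\,\cdot\,\cup Z)$ for each fixed $Z\subseteq V_{j+1}$ shows that $|G_c(t)-G(t)|\le\sigma$ for all $t$.

Since $(16-|u|)_+\le\frac1{32}(512-|u|)_+$, equation (2) gives
$$C_{16}G_c(c)\le\tfrac1{32}C_{512}G_c(c)\le\tfrac1{32}C_{512}G(c)+\tfrac18\sigma.$$
By (2) and (3), $\sum_{c\in T_{j+1}}C_{512}G(c)\le512^2\cdot2/K$. Using $K=2K_j$, we conclude that
$$\mathbb E\big[C_{16}\Gamma_{j+1}^g(t_{j+1})\big]=\frac1K\sum_{c\in T_{j+1}}C_{16}G_c(c)\le\frac{2^{14}}{K^2}+\frac{2^{17}+3}{2K^2}\le\frac{2^{17}}{K^2}.\qquad∎$$

**Theorem 1.** *For every $p\ge2^{16}$ there is an increasing loss $l:2^V\to\{0,1\}$ such that, whenever $l=f+g$ with $f$ submodular and $g$ supermodular,*
$$\max g-\min g\ \ge\ 2^{-22}p^2.$$
*The loss can be evaluated in polynomial time from a description of $O(p\log p)$ bits. Consequently, the largest extension gap of an increasing loss with values in $[0,1]$ is $\Theta(p^2)$.*

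*Proof.* Take the tie-breaking loss, which is described by its affine maps. After ties in the first $r-1$ blocks, its profile on $V_r$ is $[\,t>t_r\,]$. Thus $C_1\Gamma_r^l(t_r)=1$. Since $g-l$ is supermodular, $C_1\Gamma_r^g(t_r)\ge1$, and (2) gives $C_{16}\Gamma_r^g(t_r)\ge16$.

Rescale $g$ to have values in $[0,1]$, restrict it to the blocks, and apply Lemma 2. This yields
$$\max g-\min g\ge16K_r^2/2^{17}\ge2^{-22}p^2.$$
For admissible $g$, the left side is $g(V)$. Proposition 1 therefore gives $\delta(l)\ge2^{-22}p^2-1$. Proposition 2 gives the matching upper bound. ∎

The bound survives approximation. If $l$ is perturbed by at most $\frac18$ at every set, then $C_1\Gamma_r^l(t_r)\ge\frac12$, and only a factor of two is lost. Nor can the error be removed by using other convex extensions of the components.

**Corollary 1.** *Let $l=f+g$ be as in Theorem 1. Let $F$ and $G$ be any convex functions on $[0,1]^p$ that agree with $f$ and $g$ at the vertices. At the centre $o$ of the cube,*
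$$F(o)+G(o)\le\tfrac12-2^{-23}p^2.$$

*Proof.* Let $m$ be an affine function supporting $G$ at $o$, and put $g'=g-m\ge0$. By supermodularity,
$$g'(A)\le g'(A)+g'(V\setminus A)\le g'(\emptyset)+g'(V).$$
Theorem 1 applies to $g'$, so $g'(\emptyset)+g'(V)\ge2^{-22}p^2$. Convexity of $F$ now gives
$$F(o)+G(o)\le\tfrac12\big(f(\emptyset)+f(V)+m(0)+m(1_V)\big)=\tfrac12\big(1-g'(\emptyset)-g'(V)\big).\qquad∎$$

In contrast, $\mathbf Sl$ is a convex extension of the same loss with values in $[0,1]$ on the cube. The quadratic error is thus caused by decomposing the loss.

## 4 Cubic losses

We now turn to deciding whether the gap is zero. Losses are given by their coefficients as multilinear polynomials. All constructions below take polynomial time and use integers of polynomial magnitude. Whenever a constant must dominate the differences of a polynomial, it can be obtained from the sum of the absolute values of the coefficients.

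### 4.1 Bounds on marginals

**Definition 4.** A *marginal system* consists of a set $W$, a positive integer $B$, and $N$ constraints. Constraint $k$ specifies an element $i_k\in W$ and two affine functions $\lambda_k^-,\lambda_k^+$ of the coordinates other than $x_{i_k}$. A *solution* is a supermodular $\phi$ with $\phi(\emptyset)=0$ such that, everywhere,
$$0\le\partial_i\phi\le B\quad(i\in W),\qquad\lambda_k^-\le\partial_{i_k}\phi\le\lambda_k^+\quad(k\le N).$$

The next construction passes values along paths of edges of the cube, in the spirit of the path certificates of [10].

**Lemma 3.** *Fix a language decidable in time $2^{O(n)}$. From a word of length $n$ one can construct a marginal system with $|W|=\Theta(n)$ and $N=O(n)$, a set $A_0\subseteq W$, and an element $c_0\in W\setminus A_0$. The system is solvable, and every solution satisfies*
$$\partial_{c_0}\phi(A_0)=8|A_0|+2+[\text{the word is in the language}].\tag{6}$$
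*Adding one constraint gives a system that is solvable if and only if the word is in the language.*

*Proof.* **Linear inequalities.** By [6], every language decidable in time $2^{O(n)}$ is accepted by an alternating Turing machine in space $O(n)$. We may assume one binary tape and two successors for each non-halting configuration. Using a counter, we may also assume that every path from the initial configuration halts.

Call a pair consisting of a state and a head position a *control*. There are $O(n)$ controls, including two halting controls $\mathsf{acc}$ and $\mathsf{rej}$. Let $(c_0,t^0)$ be the initial control and tape.

Introduce a real variable $X(c,t)$ for each control $c$ and tape $t$, with $X(\mathsf{acc},t)=1$ and $X(\mathsf{rej},t)=0$. A transition that reads the bit $\sigma$ in cell $i$ relates
$$X=X(c,t^{i\leftarrow\sigma}),\qquad X'=X(c',t^{i\leftarrow\sigma'}),\qquad X''=X(c'',t^{i\leftarrow\sigma''}).$$
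For all $t$, impose $0\le X\le1$ together with

- $X\ge X'$, $X\ge X''$ and $X'+X''\ge X$, if $c$ is existential;
- $X'\ge X$, $X''\ge X$ and $X+1\ge X'+X''$, if $c$ is universal.

The least fixed point of the machine's OR and AND equations is a Boolean solution. When $X'$ and $X''$ are Boolean, the inequalities determine $X$. Induction from the halting configurations therefore shows that $X(c_0,t^0)$ is the machine's answer in every solution.

Pad each inequality with the values at $\mathsf{rej}$ and $\mathsf{acc}$ so that it has two terms on each side. Label the four terms of an inequality $\rho$ by *ports* $e=(\rho,T)$, where $T\subseteq\{\alpha,\alpha'\}$. We obtain $O(n)$ inequalities
$$X_{(\rho,\emptyset)}(t)+X_{(\rho,\{\alpha,\alpha'\})}(t)\ \ge\ X_{(\rho,\{\alpha\})}(t)+X_{(\rho,\{\alpha'\})}(t)\quad\text{for all }t,\tag{7}$$
in which $X_e(t)=X(c_e,t^{i_\rho\leftarrow\sigma_e})$.

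**Embedding in a cube.** Let $W$ consist of the cells, controls, inequalities and ports, together with $\alpha$ and $\alpha'$. Write a subset as $(S,t)$, where $t$ is its part among the cells. For $e=(\rho,T)$, let
$$\mathcal I_e=\big\{S:\ e\in S\subseteq\{e,\rho,\alpha,\alpha',c_e\}\big\}.$$
Consider the following conditions on a set function $h$.

1. For all $t$, $h(\emptyset,t)=h(\{\mathsf{rej}\},t)=0$ and $h(\{\mathsf{acc}\},t)=1$.
2. For $S\in\mathcal I_e$, the value $h(S,t)$ depends neither on $S$ nor on $t_{i_\rho}$.
3. For all $t$, $\partial_eh(\{\rho\}\cup T,t)=0$. When $t_{i_\rho}=\sigma_e$, also $\partial_eh(\{c_e\},t)=0$.

With $X(c,t)=h(\{c\},t)$, these conditions imply $h(\{\rho\}\cup T,t)=X_e(t)$. Hence (7) becomes
$$\partial_{\alpha\alpha'}h(\{\rho\},t)\ge0.\tag{8}$$
Conversely, a Boolean solution $X$ gives a Boolean $h$ satisfying conditions 1–3 and (8). Use $X(c,t)$ for $S=\{c\}$, use $X_e(t)$ for $S=\{\rho\}\cup T$ and for $S\in\mathcal I_e$, and use zero elsewhere.

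Let $\chi(S)=(-1)^{|T|}$ if $S$ has the form $\{\rho\}\cup T$, and let $\chi(S)=0$ otherwise. For $x=(S,t)$, put
$$\phi_0(x)=8q(x)+2|x|-2\chi(S).$$
The second difference of $\phi_0$ is zero on the squares in (8). It is at least $2$ on every other square, because such a square either has a cell direction or has at most three vertices in the support of $\chi$.

Thus supermodularity of $\phi=\phi_0+h$ always implies (8). For the Boolean $h$ above, $\phi$ is supermodular, since $\partial_{ij}h\ge-2$. Its marginals lie in $[0,B]$ with $B=8|W|$.

**The constraints.** Given $h(\emptyset,0)=0$, conditions 1–3 amount to $O(n)$ statements of the form "$\partial_jh=\gamma$ on $Q$". Here $\gamma\in\{0,1\}$, and $Q$ is a subcube in the coordinates other than $j$ that fixes all their non-cell coordinates.

On $Q$, the function $\partial_j\phi_0+\gamma$ agrees with an affine function $\lambda(x)=8\sum_{i\ne j}x_i+\text{const}$, which satisfies $|\lambda|\le B$ on the whole cube. The Hamming distance to $Q$ is also affine. Impose the constraint
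$$\lambda^\pm=\lambda\pm2B\operatorname{dist}(\cdot,Q)$$
on $\partial_j\phi$. It expresses the required equality on $Q$. Elsewhere it follows from $0\le\partial_j\phi\le B$.

The resulting system is solvable, and (6) holds with $A_0=(\emptyset,t^0)$. For the last claim, impose $\partial_{c_0}h(A_0)=1$ in the same way. ∎

### 4.2 Definition of the loss

Given numbers $\beta_i\ge0$, call an admissible function $g$ *budgeted* if $\partial_ig\le\beta_i$ everywhere, for each $i$.

**Lemma 4.** *From a marginal system one can construct a cubic function $l_1$ on a set $W_1\supseteq W$ of size $|W|+2N+1$, budgets $\beta_i$, and a set $A_1\subseteq W_1\setminus W$, such that:*

*(a) if the system is solvable, a budgeted function exists;*

*(b) for every budgeted $g$, the function $\phi(A)=g(A\cup A_1)-g(A_1)$ is a solution.*

*Proof.* Add a set $\Omega$ of new coordinates $z,u_1,\dots,u_N,v_1,\dots,v_N$. Write $\bar u=(u,z)$ and $\bar v=(v,z)$. Call the pairs $\{i_k,u_k\}$ and $\{i_k,v_k\}$ *active*. Start from the cubic polynomial
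$$\sum_kx_{i_k}\Big(u_k\lambda_k^-(x)+v_k\big(B-\lambda_k^+(x)\big)\Big)+B|x|\big(q(\mathbf1-\bar v)-q(\bar u)\big).$$
For each inactive pair, subtract a multiple of the product of its two coordinates, large enough to make its second difference non-positive everywhere. This defines $l_1$. On the active pairs,
$$\begin{aligned}
\partial_{i_ku_k}l_1&=\lambda_k^-(x)-B\Big(z+\sum_{k'\ne k}u_{k'}\Big),\\
\partial_{i_kv_k}l_1&=B-\lambda_k^+(x)-B\Big(1-z+\sum_{k'\ne k}(1-v_{k'})\Big).
\end{aligned}\tag{9}$$
Give the elements of $W$ budget $B$, and those of $\Omega$ budget $B|W|(4N+1)$. Put $A_1=\{u_1,\dots,u_N\}$.

(a) Call a point *low* if $\bar u=0$, *high* if $\bar v=\mathbf1$, and *middle* otherwise. No point is both low and high, because of $z$. Given a solution $\phi$, let $\psi$ equal $0$ at low points, $\phi(x)$ at middle points, and $B|x|$ at high points. Set
$$g=\psi+2B|W|\,q(u,z,v).$$

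For $i\in W$, the marginal $\partial_ig$ equals $0$, $\partial_i\phi$ or $B$, and it never decreases when an element is added. Second differences within $\Omega$ are non-negative, since $0\le\psi\le B|W|$. Thus $g$ is non-negative and supermodular, and it meets the budgets.

It remains to check (1) on the active pairs. The existence of $\phi$ gives $\lambda_k^-\le B$ and $\lambda_k^+\ge0$. The first line of (9) can therefore be positive only when adding $u_k$ moves a low point to a middle one. There $\partial_{i_ku_k}g=\partial_{i_k}\phi\ge\lambda_k^-$. The second line can be positive only when adding $v_k$ moves a middle point to a high one. There $\partial_{i_kv_k}g=B-\partial_{i_k}\phi\ge B-\lambda_k^+$.

(b) The function $\phi$ is supermodular with marginals in $[0,B]$. For $A\subseteq W$, equations (1) and (9) and the bounds $0\le\partial_{i_k}g\le B$ give
$$\lambda_k^-(A)\le\partial_{i_k}g(A\cup\{u_k\})\le\partial_{i_k}g(A\cup A_1)\le\partial_{i_k}g\big(A\cup(\Omega\setminus\{v_k\})\big)\le\lambda_k^+(A).\qquad∎$$

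We next enforce the budgets through non-negativity of the submodular component.

**Lemma 5.** *From a cubic $l_1$ on $W_1$ with $l_1(\emptyset)=0$, and budgets $\beta_i$, one can construct a cubic $l_2$ on $W_2=W_1\cup\{a,b\}$ such that:*

*(a) if $l_1$ has a budgeted function, every canonical function for $l_2$ is tight;*

*(b) every tight function for $l_2$ restricts to a budgeted function for $l_1$.*

*Proof.* Linear terms do not affect admissibility, so remove them from $l_1$. Write $\beta(x)=\sum_i\beta_ix_i$. Choose $M_1\ge0$ so that $P=l_1+M_1q$ satisfies $\partial_{ij}P\ge\max_k\beta_k$ everywhere. Choose $M_2\ge\max\partial_{ij}P$. Define
$$l_2(x,a,b)=l_1(x)+M_1a\big(q(x)-|W_1||x|\big)+b\big(\beta(x)-M_2q(x)\big)+m(x,a,b),$$
where $m$ is linear.

To fix $m$, consider a maximal chain that adds $b$, then the elements of $W_1$, then $a$. Require $l_2(x,0,1)=\beta(x)$ at the intermediate points of this chain, and $l_2=P(\mathbf1)+\beta(\mathbf1)$ at its top. These requirements determine the coefficients of $m$ one at a time.

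Every admissible $g_2$ satisfies
$$\begin{gathered}
\partial_ig_2(x,0,1)\ge\beta_i,\qquad g_2(x,1,0)\ge P(x),\\
g_2(x,0,0)+g_2(x,1,1)\ge g_2(x,1,0)+g_2(x,0,1).
\end{gathered}\tag{10}$$
The first inequality follows from $\partial_{ib}l_2(0)=\beta_i$ and monotonicity of marginals. The second holds because $g_2(\cdot,1,0)-P$ is supermodular, with non-negative value and marginals at $0$. The third is supermodularity in $(a,b)$.

(b) By (10), $g_2(\cdot,0,1)-\beta$ is non-negative and increasing. Tightness makes it vanish at $\mathbf1$, so it vanishes everywhere. Hence $\partial_ig_2(x,0,0)\le\partial_ig_2(x,0,1)=\beta_i$. The restriction $g_2(\cdot,0,0)$ is also admissible for $l_1$.

(a) Let $g$ be budgeted. After removing its linear terms, we may assume $\partial_ig(0)=0$. Define $g_2$ on the faces $(a,b)=(0,0),(1,0),(0,1),(1,1)$ to be, respectively,
$$g,\qquad P,\qquad\beta,\qquad P+\beta-g.$$
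Since $\partial_{ij}g\le\beta_i$, the function $P-g$ is supermodular. It has no linear terms, so it is also increasing. We verify (1) for each type of pair.

- For $i,j\in W_1$, the condition is immediate when $b=0$. When $b=1$, we have $\partial_{ij}l_2\le0\le\partial_{ij}g_2$.
- We have $\partial_{ab}g_2=\partial_{ab}l_2=0$.
- We have $\partial_{ia}g_2=\partial_i(P-g)\ge0\ge\partial_{ia}l_2$.
- We have $\partial_{ib}g_2=\beta_i-\partial_ig\ge0$. The value $\partial_{ib}l_2=\beta_i-M_2\sum_{j\ne i}x_j$ can be positive only when the sum is zero, and then both values equal $\beta_i$.

So $g_2$ is admissible. By (10), the objective in Definition 1 is at least $2\sum_x(P(x)+\beta(x))$, and this $g_2$ attains that value.

Every canonical function therefore equals $\beta$ on the face $(0,1)$, and is at most $P+\beta$ on the face $(1,1)$. Its submodular component $f$ is thus zero along the chain, except for a non-negative value at the top. By diminishing returns, $f(A)$ is at least the sum of the chain increments of the elements of $A$. Hence $f\ge0$. ∎

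Two more elements make the loss increasing.

**Lemma 6.** *From a cubic $l_2$ on $W_2$ with $l_2(\emptyset)=0$, one can construct an increasing cubic loss $l$ on $W_2\cup\{d,d'\}$ such that:*

*(a) if every canonical function for $l_2$ is tight, the same holds for $l$;*

*(b) every tight $g$ for $l$ restricts to a tight function for $l_2$, and $g(A)<l(A)$ for all non-empty $A\subseteq W_2$.*

*Proof.* Choose $M>\max|\partial_il_2|$ and put
$$l=l_2+M\sum_{i\in W_2}\big(x_i+\operatorname{maj}(x_i,d,d')\big),\qquad R=M\sum_{i\in W_2}(x_i+d+d'-1)_+.$$
Then $l$ is increasing and cubic, $R$ is non-negative and supermodular, and
$$l-R=l_2+M|x|(1-dd').\tag{11}$$
The last term is submodular. Hence $g_2+R$ is admissible for $l$ whenever $g_2$ is admissible for $l_2$.

Conversely, let $g$ be admissible for $l$. Then $g_2=g(\cdot,0,0)$ is admissible for $l_2$. Since $\partial_{id}l=M$ when $d'=0$, we have $g(x,1,0)\ge g_2(x)+M|x|$. The same bound holds for $g(x,0,1)$. Moreover,
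$$g(x,1,1)-g(x,1,0)\ge\partial_{dd'}l(0)=M|W_2|.$$
Together these say that $g\ge g_2+R$.

The canonical functions for $l$ are therefore exactly the sums $g_2+R$ with $g_2$ canonical for $l_2$, and (11) gives (a). For (b), evaluating $g_2+R\le g\le l$ at $d=d'=1$ gives $g_2\le l_2$. It follows that $l(A)-g(A)\ge M|A|$ for $A\subseteq W_2$. ∎

### 4.3 Complexity of the surrogate

**Theorem 2.** *There is a constant $c>0$ for which the following statements hold on increasing cubic losses with integer coefficients of magnitude $p^{O(1)}$.*

*(a) Deciding whether $\delta(l)=0$ is EXP-complete. It can be done in time $2^{O(p)}$, and no deterministic algorithm does it in time $O(2^{cp})$. The same lower bound holds for deciding whether the canonical surrogate is an extension.*

*(b) There is a family of these losses for which every canonical function is tight. However a tight $g$ is chosen for each member, no deterministic algorithm running in time $O(2^{cp})$ evaluates $\mathbf B_gl(s)$ to within $\frac1{10}$, or returns a subgradient, given $l$ and $s$.*

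*Proof.* The existence of a tight function is a linear feasibility problem with $2^p$ variables and $O(p^22^p)$ constraints. This gives the upper bound. A canonical function and its surrogate can be computed in time $2^{O(p)}$ in the same way.

Apply Lemmas 4–6 to either system of Lemma 3. The result is an increasing cubic loss with $p=\Theta(n)$. If the system is solvable, every canonical function is tight. Conversely, every tight $g$ yields the solution $A\mapsto g(A\cup A_1)-g(A_1)$.

(a) Use the system with the extra constraint. The word is in the language if and only if $\delta(l)=0$, and also if and only if the canonical surrogate is an extension. Padding reduces every language in EXP to one decidable in time $2^{O(n)}$, so the problem is EXP-hard.

(b) Use the system without the extra constraint, and put $A=A_0\cup A_1$ and $f=l-g$. By (6), an estimate of $\partial_{c_0}f(A)$ with error below $\frac12$ decides the word.

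By Proposition 1, $\mathbf B_gl(\frac121_{A'})=\frac12f(A')$ for every set $A'$. Evaluations at $A'=A$ and $A'=A\cup\{c_0\}$ therefore give an estimate with error at most $\frac25$.

For subgradients, take $s=\frac131_A+\frac161_{\{c_0\}}$. Lemma 6(b) gives $\hat f(s)>0$, so $\mathbf B_gl=\hat f$ near $s$. Along coordinate $c_0$, this function is locally linear with slope $\partial_{c_0}f(A)$. Every subgradient has that number as its $c_0$ coordinate.

Finally, by the time hierarchy theorem [7], some language is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. For that language, both constructions have $p\le Cn$ for a constant $C$. Take $c=1/(2C)$. ∎

The same construction applies to the class of functions studied by Bai and Bilmes [2].

**Corollary 2.** *It is EXP-complete to decide whether a cubic polynomial is the sum of an increasing submodular function and an increasing supermodular function, both zero at $\emptyset$.*

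*Proof.* Membership in EXP follows by linear programming. For hardness, adjust the linear terms of $l_1$ in Lemma 4 so that $\partial_il_1(\mathbf1)=\beta_i$. For admissible $g$, the submodular function $l_1-g$ is increasing exactly when $\partial_ig(\mathbf1)\le\beta_i$ for all $i$. This says that $g$ is budgeted, so Lemmas 3 and 4 complete the reduction. ∎

## 5 Discussion and Conclusions

We have shown that no rule for choosing the decomposition improves on the closed form $\frac12(q+l)$ by more than a constant factor in the worst case over increasing losses. An increasing function with values in $[0,1]$ has variation at most one along every chain. Theorem 1 therefore also gives the sharp finite rate for the question of [3]: the components of a function of unit variation may need size $\Theta(p^2)$, where symmetrization [12] detects only $\Theta(p)$.

We have also shown that the family singled out in [15] has no polynomial-time test, even among increasing cubic losses. Unless NP = EXP, neither membership nor non-membership has efficiently checkable certificates. The oracle assumption in [15, Theorem 5] cannot be removed, since subgradients of the canonical surrogate provably require exponential time. Proposition 3 shows that degree three is the first at which the decomposition becomes hard.

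These are worst-case statements about constructed losses. We have not optimized the constant in Theorem 1, and the bound exceeds the linear one only for very large $p$. The results do not conflict with the experiments of [15]. Their losses depend only on the numbers of false positives and false negatives, so the linear program has polynomial size. The largest extension gap within that class remains open.
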